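# Cooperative Multi-Agent Graph Bandits Without a Map: Near-Optimal Collective Exploration of Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-agent graph bandits on an unknown graph, where $N$ cooperative agents learn the neighbors of a node only by visiting it. The central difficulty is collective exploration. We give a deterministic algorithm, `Multi-G-Explore`, with which agents that start together visit all $K$ nodes of any connected graph of diameter $D$ in $O((K/N+D)\log^5K)$ steps. Even a team that holds the map needs $\Omega(K/N+D)$ steps. To our knowledge, this is the first polylogarithmic competitive ratio for collective exploration of arbitrary graphs. For concave weight functions, we deduce regret $\tilde O(\sqrt{N(N+K)T}+K+ND)$ over $T$ steps without a map.

## I. Introduction

In a multi-armed bandit, a learner repeatedly chooses among $K$ arms and must identify the good ones while its choices are being scored. Graph bandits [2] add a constraint that matters to a robot: the arms are the nodes of a graph, and the learner crosses one edge per step. Paschalidis, Zhang and Li [1] extended this model to $N$ cooperating agents. They proved regret $O(\gamma N\log(T)[\sqrt{KT}+DK])$, where $\gamma$ bounds the reward per agent.

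This leaves open the question that motivates using a team: do $N$ robots learn an unfamiliar environment $N$ times faster than one? The bound of [1] is nontrivial only after about $DK$ steps, however large the team. It also assumes that the map is given. With a map, agents that start together can visit every node in $\Theta(K/N+D)$ steps by sharing out a tour of a spanning tree. Without one, they cannot tell where the work lies, and every redistribution costs travel time.

This is the *collective exploration* problem of Fraigniaud, Gąsieniec, Kowalski and Pelc [3]. The competitive ratio compares an algorithm's exploration time with the best time achievable with the map. Most results concern trees, where the ratio $O(N/\log N)$ of [3] was improved to $O(\sqrt N)$ [4] and to $K^{o(1)}$ [5]. (We also recall a recent announcement of $O(\log^2N)$ for trees. We have not verified it, and we claim no priority for trees.) A ratio of $\Omega(\log N/\log\log N)$ is unavoidable, already on trees of size polynomial in $N$ [6].

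Tree algorithms do not settle the general case, because the tree along which agents discover a graph can be much deeper than $D$. For graphs with cycles, the guarantees we know of match a single agent [7], require $N\ge DK^{1+\epsilon}$ agents [8], assume a grid with rectangular obstacles [9], or assume that agents are told their distance from the start [10].

**Our Contributions.** We prove a competitive ratio of $O(\log^5K)$ for every connected graph and every team size. Together with [6], this shows that the worst-case price of not having a map is $(\log K)^{\Theta(1)}$. We then show that, for concave weights, the team's average regret becomes small after $\tilde O(K/N+D)$ steps. Up to logarithms, no algorithm can guarantee this sooner on any graph.

Several ingredients have precedents. Multiscale entropic potentials come from metrical task systems [11] and layered graph traversal [12], and convex potentials were applied to tree exploration in [4]. Lazily updated anchors at each distance scale appear in [13]. The use of expansion to find short augmenting paths is standard in online matching [14]. Our new ingredients are a potential that is monotone on the true graph yet computable from its explored part, and a deterministic rounding that tolerates the discovery of shortcuts.

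Section II gives the model, Section III the algorithms, and Section IV the results. The Appendix contains the full proofs.

## II. Problem Formulation

### A. Multi-Agent Graph Bandit on an Unknown Graph

Let $G=([K],\mathcal E)$ be a connected undirected graph with self-loops, $K\ge2$ nodes, distance $d$ and diameter $D$. In each step, each of $N$ agents crosses one edge. The agents share all information, as in [1]. They know $K$, but neither $\mathcal E$ nor $D$. Visiting a node reveals the names of its neighbors.

We use the following notation at time $t$.

- $V_t$ is the set of visited nodes.
- The *frontier* $F_t$ is the set of unvisited neighbors of $V_t$.
- The *known graph* $G_t$ has node set $V_t\cup F_t$ and contains every edge that meets $V_t$. Its size is $K_t$ and its distance is $d_t$.

Known distances can only decrease with time. Exploration is complete when $F_t=\emptyset$.

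Rewards follow [1]. If $c_{k,t}$ agents occupy node $k$, the team earns $R_t=\sum_kf_k(c_{k,t})X_{k,t}$ and observes $X_{k,t}$ at the occupied nodes. The $X_{k,t}\in[0,1]$ are independent draws from node-dependent distributions with unknown means $\mu_k$. The weights $f_k$ are known, with $f_k(0)=0$ and $f_k(1)=1$. The regret at time $t$ is
$$\mathcal R_t=\max_{c_1+\dots+c_K=N}\sum_kf_k(c_k)\mu_k-R_t .$$

### B. Examples

*1) Emergency network coverage.* After a storm, mobile relays serve a region in which both demand and passable routes are unknown. Several relays at one site give diminishing returns.

*2) Inspection.* Robots enter an unmapped mine and must inspect every junction. The tunnels contain loops, so two robots that appear far apart may turn out to be close.

## III. Multi-Agent Graph Exploration and Learning

### A. Algorithm

Suppose first that all agents start at a node $o$. Let $J=1+\lceil\log_2K\rceil$, so that $2\le J\le K$. The algorithm works at scales $j=0,\dots,J$, where scale $j$ corresponds to distance $2^j$.

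At each scale, a probability distribution called the *guide* indicates where agents are wanted. Where the guide is thin, agents receive self-contained *jobs*. Where it is concentrated, *slots* pass them to the next smaller scale.

> **Algorithm 1: `Multi-G-Explore`.** While $F_t\neq\emptyset$:
>
> 1. Compute the guides (Section III-B).
> 2. Open and close jobs (Section III-C).
> 3. Update the slots and matchings (Section III-D). This gives each agent a job, whose *cursor* is the agent's target.
> 4. Each agent not on its target takes one step towards it along a shortest path of $G_t$. Each agent on its target advances, together with that cursor, one step along the job's tour.

### B. Guides

Given a nonempty $U\subseteq[K]$, costs $\ell:U\to\mathbb R$ and a temperature $\tau>0$, define the *soft minimum* as the unique $\lambda$ for which
$$q(u)=K^{-2}\Big(\exp\frac{\lambda-\ell(u)}{\tau}-1\Big)_+ \tag{1}$$
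is a probability distribution on $U$.

Let $\rho(v)=d(v,[K]\setminus V_t)$ and $r_j=\lfloor2^{j-1}\rfloor$. Define
$$L_j=\{v:\rho(v)\le r_j\},\qquad A_0=L_0,\qquad A_j=L_j\setminus L_{j-1}.$$
Set $\lambda_0=0$ on $L_0$. For $j\ge1$ and $v\in L_j$, let $\lambda_j(v)$ and $Q_j(v,\cdot)$ be the soft minimum and its distribution for
$$U=L_{j-1},\qquad \ell(u)=j\,d(v,u)+\lambda_{j-1}(u),\qquad \tau_j=\frac{2^{j-4}}{\ln(1+K^2)}. \tag{2}$$

Let $m\in[J]$ be the index with $o\in A_m$. The guide $p_j$ is the point mass at $o$ for $j\ge m$, and $p_{j-1}=p_jQ_j$ for $1\le j\le m$.

These definitions refer to the true graph. However, the factor $j$ in (2) makes distance more expensive at larger scales, and this keeps the mass inside the known graph. Lemma 2 shows that the team can compute the guides.

### C. Jobs

The *discovery tree* is rooted at $o$. The parent of any other known node is the node from which it was first seen, with ties broken by index. The children of a node are therefore fixed at its first visit.

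For $j\ge1$, consider a node $a$ whose depth is a multiple of $2^j$. A *scale-$j$ job* opens at $a$ as soon as $a$ has a known descendant $2^j$ generations below it. At $a=o$, it opens at time $0$.

The job's *tour* is the depth-first traversal of $a$ and its descendants fewer than $2^{j+1}$ generations below it. Its *cursor* starts at $a$, and the job closes when the cursor completes the tour. A cursor moves only with an agent, so it always lies on a visited node and its next step is known.

At scale $0$, each node has a job that is open while the node is in the frontier. Its cursor stays at that node.

### D. Slots and Matchings

**Hosts.** Each node in the support of $p_j$ has a scale-$j$ job as its *host*. At scale $0$, nodes host themselves. With $\theta_j=(1+1/J)^{2(J+1-j)}\le12$, the *load* of a scale-$j$ job $a$ is
$$x(a)=\theta_jN\sum_{v\text{ hosted by }a}p_j(v).$$
For $j\ge1$, hosts persist over time and are updated by two rules, in order.

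1. Each unhosted node in the support of $p_j$ receives an open job within known distance $3\cdot2^j$.
2. Each closed job with load below $2J+2$ is permanently *retired*. Its nodes become unhosted, and rule 1 is applied again.

After the update, every job is open, has load at least $2J+2$, or has load zero.

**Slots.** Each job keeps an integer $y(a)\ge0$, initially zero. This integer is changed by the least amount needed to maintain
$$x(a)-2\le y(a)\le x(a). \tag{3}$$
The job has $y(a)$ *relay slots*. While open, it also has two *work slots*. All these slots are located at its node. At scale $0$, the $y(a)$ additional slots are work slots too.

The $N$ agents are represented by $N$ permanent relay slots of scale $J+1$, located at $o$.

**Matchings.** A relay slot of scale $j$ is *adjacent* to every slot of scale $j-1$ within known distance $6\cdot2^j$. For each $j\in[J+1]$, we maintain a matching of all scale-$j$ relay slots into adjacent slots. After an update, we keep the surviving pairs and match each unmatched relay slot along a shortest augmenting path.

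Following the matchings down from an agent's slot gives a *chain* that ends in a work slot. The agent receives the job of that slot. Different agents have disjoint chains.

### E. Initialization

If the agents start at different nodes, they first form singleton groups, each based at its starting node. Set $s=1$ and repeat the following stage until the graph is explored.

Each group runs Algorithm 1 from scratch for $s$ steps, ignoring the other groups, and then returns to its base. Order the groups by size, with ties broken by index. A group *defers* if it knows a node that is also known to a larger group. It chooses one such group as its parent.

- If fewer than $N/2$ agents belong to deferring groups, double $s$.
- Otherwise, consider the forest formed by the parents. Choose a parity of depth whose deferring groups contain at least $N/4$ agents. These groups walk to their parents' bases and join them.

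### F. Learning

Suppose that every $f_k$ is nondecreasing and concave. Once exploration ends, the team knows $G$ and runs an accept/reject scheme in the style of [15].

For $c\in[N]$, the *seat* $(k,c)$ has value $(f_k(c)-f_k(c-1))\mu_k$. Initially all seats are undecided. In episode $e=1,2,\dots$, set
$$\epsilon_e=2^{-e},\qquad n_e=\lceil4^e\ln(2NKT)\rceil .$$
One agent goes to each accepted seat. Let $b$ be the number of remaining agents, let $h$ be the number of nodes with an undecided seat, and put $W=(2K+hn_e)/b$.

- If $h\le b$, the remaining agents go to distinct undecided seats that cover all $h$ nodes.
- If $h>b$, let $z_1<\dots<z_h<2K$ be the first positions of these nodes on a depth-first tour of a spanning tree. Give the $i$th node the coordinate $z_i+in_e$, and group the nodes by cutting $(0,bW]$ into $b$ equal intervals. Subdivide until there are exactly $b$ nonempty runs of consecutive nodes. Each agent travels to one run, follows the tour through it, and stays $n_e$ steps at each of its nodes. It then waits at the last one.

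The episode lasts $H_e=\lceil D+W+n_e\rceil$ steps, which yields $n_e$ fresh samples from each of the $h$ nodes. Estimate the undecided values from these samples, and let $\hat\vartheta$ be the $b$th largest estimate. Accept the seats estimated above $\hat\vartheta+2\epsilon_e$, and reject those estimated below $\hat\vartheta-2\epsilon_e$. This rule always leaves $b\ge1$ and at least $b$ undecided seats.

## IV. Main Results

**Theorem 1 (Collective exploration).** *On every unknown connected graph and for every $N\ge1$, `Multi-G-Explore`, run with $\min\{N,K\}$ of the agents, visits all nodes within*
$$O\big((K/N+D)\log^5K\big)$$
*steps from a common starting node. With the initialization of Section III-E, it does so within $O((K/N+D)\log^6K)$ steps from arbitrary starting nodes.*

From a common start, any schedule needs at least $\max\{(K-1)/N,\,D/2\}$ steps. The competitive ratio is therefore $O(\log^5K)$. The algorithm is deterministic, and each step uses polynomially many arithmetic operations, exponentials and logarithms.

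**Theorem 2 (Regret without a map).** *Suppose that every $f_k$ is nondecreasing and concave. For every given horizon $T$ and all starting nodes, exploration followed by the scheme of Section III-F satisfies*
$$\mathbb E\sum_{t=1}^T\mathcal R_t=O\Big(\sqrt{N(N+K)T\log(NKT)}+(K+ND)(\log^6K+\log T)\Big).$$
*Conversely, take any graph, a common start, $f_k(c)=c$ and $1\le T\le\frac14\max\{K/N,D\}$. Then every algorithm, even one that knows the graph, has expected regret at least $NT/2$ for some rewards.*

For $N\le K$, the first term is the familiar semi-bandit rate [16]. The contribution is the second term: movement and mapping together cost $\tilde O(K+ND)$. The corresponding term in [1] is $O(NDK\log T)$, with the map given.

*Proof Ideas.* Every agent moves in every step of Algorithm 1, so it suffices to bound the total distance traveled.

**Step 1: The guides move slowly.** Exploration only removes options from the soft minima. Their values therefore increase, and the increase at $o$ controls the change in every guide. The total variation of $p_j$ over the whole run is $O(DJ^2/2^j)$.

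**Step 2: Slots change rarely.** There are about $K/2^j$ jobs at scale $j$, and each is retired at most once. Hence scale $j$ sees about $(K+ND)/2^j$ slot changes, up to logarithms.

**Step 3: Repairs are cheap.** The work slots absorb the rounding error at open jobs, and the error is relatively small at heavily loaded ones. The factors $\theta_j$ then give expansion, so augmenting paths are short. A slot change at scale $j$ moves only polylogarithmically many targets, each by $O(2^j)$.

**Step 4: Total travel.** Agents either follow tours, whose total length is $O(JK)$, or approach targets, whose movement is bounded by Steps 2 and 3.

**Remark 1 (Unknown edge endpoints).** The proof needs only an upper bound on $K$, which then replaces $K$ in (1), (2) and the definition of $J$. Suppose that an agent learns the far node and port of an edge only by crossing it. Subdividing every edge twice reduces this model to ours, with at most $K^2$ nodes and constant slowdown. Thus all edges can be traversed in $O((|\mathcal E|/N+D)\log^6K)$ steps.

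## V. Conclusions and Future Work

Up to logarithmic factors, a communicating team that starts together explores any undirected graph as quickly as a team that holds the map. With concave weights, it also starts earning near-optimal rewards as soon. We have not optimized the exponent of the logarithm. Our results do not settle whether the ratio on arbitrary graphs can be polylogarithmic in $N$ alone, or whether local communication suffices.

## Appendix

### Proof of Theorem 1

We begin with a common start. Fix a time $t^*$ with $F_{t^*}\ne\emptyset$, and write $K^*=K_{t^*}$. Totals of changes refer to the updates at times $1,\dots,t^*$, so they exclude the initial construction at time $0$. Let $\beta=1+1/K$.

**Lemma 1 (Soft minimum).** *In (1), $q(u)>0$ exactly when $\ell(u)<\lambda$, and*
$$\min\ell<\lambda\le\min\ell+\tau\ln(1+K^2).$$
*Suppose that $\emptyset\ne U'\subseteq U$ and $\ell'\ge\ell$ on $U'$. Let $\lambda',q'$ be the corresponding solution. Then $\Delta=\lambda'-\lambda\ge0$, and*
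$$\sum_uq'(u)\big(\ell'(u)-\ell(u)\big)\le\beta\Delta,\qquad\|q'-q\|_1\le\frac{2\beta\Delta}{\tau}. \tag{4}$$

*Proof.* The sum of the expressions in (1) is continuous in $\lambda$, vanishes for $\lambda\le\min\ell$, and increases strictly thereafter. Together with $q\le1$, this gives the first claims. Removing options or raising costs lowers the sum, so $\Delta\ge0$.

On the support of $q'$, put $w(u)=q'(u)+K^{-2}$. Then $\sum w(u)\le\beta$ and
$$q(u)+K^{-2}\ge w(u)\exp\frac{\ell'(u)-\ell(u)-\Delta}{\tau}.$$
Since $\exp z\ge1+z$,
$$q(u)-q'(u)\ge w(u)\,\frac{\ell'(u)-\ell(u)-\Delta}{\tau}.$$
Summed over the support of $q'$, the left side is at most zero. This gives the first inequality in (4). The same display gives $q'(u)-q(u)\le w(u)\Delta/\tau$, and summing positive parts gives the second. ∎

**Lemma 2 (The guides are local).** *The guides can be computed from $G_t$ and $V_t$. The guide $p_0$ is supported on $F_t$, and each node in the support of $p_j$ is within known distance $2^j$ of $F_t$. For $j\ge1$, there is a coupling of $p_j$ and $p_{j-1}$ supported on pairs at known distance at most $2^j$.*

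*Proof.* Let $g$ be the continuous function with $g(0)=0$ and slope $j$ on $[r_{j-1},r_j]$. We first show by induction that
$$g(\rho(v))\le\lambda_j(v)\le g(\rho(v))+2^{j-3}\qquad(v\in L_j). \tag{5}$$
This is clear for $j=0$. For $j\ge1$, the function $\rho$ is $1$-Lipschitz and $g$ is $j$-Lipschitz on $[0,r_j]$. Every option in (2) therefore satisfies
$$\ell(u)\ge j\,d(v,u)+g(\rho(u))\ge g(\rho(v)),$$
which proves the lower bound.

For the upper bound, take $u=v$ if $v\in L_{j-1}$. Otherwise take the node $u$ with $\rho(u)=r_{j-1}$ on a shortest path from $v$ to the unvisited set. In both cases $\ell(u)\le g(\rho(v))+2^{j-4}$. The soft minimum adds at most $2^{j-4}$, which proves (5).

Now let $v\in A_j$ with $j\ge1$, and suppose that $Q_j(v,u)>0$. Define the nonnegative integers
$$\xi=r_{j-1}-\rho(u),\qquad\zeta=d(v,u)-\rho(v)+\rho(u).$$
We have $g(\rho(u))\ge g(r_{j-1})-(j-1)\xi$ and $g(\rho(v))=g(r_{j-1})+j(\rho(v)-r_{j-1})$. Hence
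$$\ell(u)\ge g(\rho(v))+\xi+j\zeta .$$
Since $\ell(u)<\lambda_j(v)$, (5) gives $\xi+j\zeta<2^{j-3}$.

For $j\le3$, this forces $\xi=\zeta=0$. For $j>3$, it gives $\rho(u)>r_{j-2}$ and $\xi+\zeta\le r_{j-1}$. In all cases,
$$u\in A_{j-1},\qquad d(v,u)=\rho(v)-r_{j-1}+\xi+\zeta\le\rho(v). \tag{6}$$

On a path from $v$ of length at most $\rho(v)$, every node except possibly the last is visited. Such a path lies in $G_t$. Thus $\rho(v)=d_t(v,F_t)$, and the team knows the ball of radius $\rho(v)$ around $v$, together with the true distances from $v$.

Deleting options of probability zero does not change a soft minimum. By (6), we may therefore restrict (2) to the nodes of $A_{j-1}$ in this ball. Induction on $j$ computes $\lambda_j$ and $Q_j$ on $A_j$.

Finally, $o\in A_m$, so (6) shows that $p_j$ is supported on $A_j$ for $j\le m$. The kernel $Q_j$ supplies the coupling. The claims for $j>m$ are immediate. ∎

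**Lemma 3 (The guides move slowly).** *For every $j$,*
$$\sum_{t<t^*}\|p_j^{t+1}-p_j^t\|_1=O(DJ^2/2^j).$$

*Proof.* Use primes for time $t+1$. Since $\rho'\ge\rho$, we have $m'\ge m$ and $L_i'\subseteq L_i$ for all $i$. The distance $d$ in (2) does not depend on time. By Lemma 1 and induction, $\lambda_i'\ge\lambda_i$ on $L_i'$.

Suppose first that $m'=m$. For $i\le m$, define
$$\Delta_i=\sum_vp_i'(v)\big(\lambda_i'(v)-\lambda_i(v)\big).$$
Averaging the first inequality of (4) over $p_i'$ gives $\Delta_{i-1}\le\beta\Delta_i$.

The kernel $Q_i$ is defined on all of $L_i\supseteq L_i'$, so we may write
$$p_{i-1}'-p_{i-1}=(p_i'-p_i)Q_i+p_i'(Q_i'-Q_i).$$
The second inequality of (4) then gives
$$\|p_{i-1}'-p_{i-1}\|_1\le\|p_i'-p_i\|_1+2\beta\Delta_i/\tau_i .$$
Using $p_m'=p_m$ and $\beta^J\le3$, we obtain
$$\|p_j'-p_j\|_1\le6\Delta_m\sum_{i>j}\tau_i^{-1}=O(J2^{-j})\,\big(\lambda_m'(o)-\lambda_m(o)\big).$$

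While $m$ is fixed, the last factor telescopes to at most $J2^m$, by (5). Each value of $m$ that occurs satisfies $2^m\le4D$, so these values of $2^m$ sum to at most $8D$. The steps with $m'=m$ therefore contribute $O(DJ^2/2^j)$.

A step with $m'>m$ changes $p_j$ by at most $2$, and only if $m'>j$. There are at most $8D/2^j$ such steps. ∎

**Lemma 4 (Jobs).** *By time $t^*$, at most $1+K^*/2^j$ jobs of scale $j$ have opened, and their cursors have made at most $4K^*$ steps. At every time, each frontier node is within known distance $2^{j+1}$ of an open scale-$j$ job.*

*Proof.* The case $j=0$ is immediate, so let $j\ge1$. Each job other than the one at $o$ has a downward tree path of $2^j$ edges, and these paths are edge-disjoint. This bounds the number of jobs. Each tree edge belongs to at most two tours and is crossed twice by each, which bounds the cursor steps.

Let $u$ be a frontier node with depth in $[i2^j,(i+1)2^j)$. The job at its ancestor of depth $\max\{i-1,0\}2^j$ has opened. Its tour contains the unvisited node $u$, so it has not closed. ∎

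Lemmas 2 and 4 show that the open job required by the first hosting rule always exists. Since known distances only decrease, a node remains within $3\cdot2^j$ of its host.

**Lemma 5 (Slot changes).** *The total number $u_j$ of creations and deletions of scale-$j$ slots satisfies*
$$u_j=O\big(NDJ^2/2^j+J(1+K^*/2^j)\big).$$

*Proof.* Let $M$ be the number of scale-$j$ jobs opened by time $t^*$. The first application of rule 1 in an update assigns hosts only to nodes whose previous mass was zero. Before retirements, the load vector therefore changes by at most $12N\|p_j'-p_j\|_1$ in $\ell_1$ norm. Each job retires at most once, and its retirement changes the load vector by at most $2(2J+2)$. By Lemma 3, the total variation of all loads is $O(NDJ^2/2^j+JM)$.

For a single job, consider $|x(a)-y(a)-1|$. It is initially at most $1$, and it increases by no more than the variation of $x(a)$. A unit change in $y(a)$ is made only when this quantity exceeds $1$, and that change lowers it by exactly $1$. Hence the number of unit changes in $y(a)$ is at most one plus the total variation of $x(a)$.

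Opening and closing jobs accounts for at most $4M$ further slot changes. Lemma 4 bounds $M$. ∎

**Lemma 6 (Short augmenting paths).** *For any partial matching of the scale-$j$ relay slots into adjacent slots, each unmatched relay slot has an augmenting path containing $O(J\log(2N))$ scale-$j$ relay slots.*

*Proof.* Every job has at least $x(a)/(1+1/J)$ slots in total. Indeed, an open job has $y(a)+2\ge x(a)$ slots. A closed job either has load zero, or has $x(a)\ge2J+2$ and hence
$$y(a)\ge x(a)-2\ge\frac{J}{J+1}\,x(a).$$

Let $X$ be a nonempty set of scale-$j$ relay slots. Let $P$ be the $p_j$-mass hosted by the jobs to which they belong. By (3), $|X|\le\theta_jNP$. For $j=J+1$, the same holds with $P=\theta_{J+1}=1$ and all the mass at $o$.

The coupling of Lemma 2 sends this mass to nodes whose scale-$(j-1)$ hosts lie within
$$3\cdot2^j+2^j+3\cdot2^{j-1}\le6\cdot2^j$$
of a slot in $X$. Those hosts have total load at least $\theta_{j-1}NP$. The set $\Gamma(X)$ of slots adjacent to $X$ therefore satisfies
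$$|\Gamma(X)|\ge\frac{\theta_{j-1}NP}{1+1/J}\ge(1+1/J)\,|X| .$$

Starting from an unmatched relay slot, let $X_i$ be the set of scale-$j$ relay slots reachable by alternating paths with at most $i$ matched edges. If every slot of $\Gamma(X_i)$ is matched, then $|X_{i+1}|\ge(1+1/J)|X_i|$. There are at most $12N$ relay slots at scale $j$. So $\Gamma(X_i)$ contains an unmatched slot for some $i=O(J\log(2N))$. ∎

Surviving matched pairs remain adjacent, because known distances only decrease. The algorithm is therefore well defined.

**Movement of the targets.** A scale-$j$ relay slot needs repair only when it is new or its partner has been deleted. By Lemma 6, the total number of partner changes at scale $j$ is
$$O\big(J\log(2N)\,(u_j+u_{j-1})\big),\qquad u_{J+1}=0 .$$

Suppose that a chain passes through a slot of scale $j$ and ends at scale $i$. Any position of its cursor is within
$$\sum_{l=i+1}^{j}6\cdot2^l+2^{i+1}\le12\cdot2^j$$
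of that slot.

If an update changes an agent's chain, consider the last slot in the common initial part of the old and new chains. It is a relay slot, of some scale $j$, whose partner has changed. The agent's target therefore jumps by at most $\min\{24\cdot2^j,K^*\}$ in known distance. Since chains are disjoint, each partner change is charged by at most one agent. By Lemma 5, the total length $Z$ of all jumps satisfies
$$Z\le\sum_{j=1}^{J+1}O\big(J\log(2N)\big)(u_j+u_{j-1})\min\{24\cdot2^j,K^*\}=O\big(J^3\log(2N)\,(K^*+NDJ)\big).$$

**Movement of the agents.** Let $\Psi_t\ge0$ be the sum of the known distances from the agents to their targets. Then $\Psi_0\le N$.

Consider one step, before the subsequent update. An agent that is not on its target moves one step closer to the target's previous position. An agent that is on its target has a job of positive scale, since scale-$0$ targets are unvisited. It advances with the cursor and stays at distance zero. In both cases, the agent's distance changes by at most $-1+\chi$, where $\chi\in\{0,1\}$ indicates whether its cursor moved.

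A moving cursor is the target of at most two agents, and there are at most $4JK^*$ cursor steps. Summing over time gives
$$0\le\Psi_{t^*}\le N-Nt^*+8JK^*+Z .$$
Thus, whenever exploration is incomplete at time $t^*$,
$$Nt^*\le\Lambda\,(K_{t^*}+ND),\qquad\Lambda=O\big(J^4\log(2N)\big). \tag{7}$$
For $N\le K$, this proves the first claim. For $N>K$, we use only $K$ agents, and $1+D=O(K/N+D)$.

**Arbitrary starting nodes.** We may again assume $N\le K$. Inequality (7) applies to every group, with its own size and a common $\Lambda\ge1$.

The bases of a deferring group and its parent are joined by a known path of length at most $2s+2$. A stage therefore takes at most $4s+2$ steps.

In a merging stage, the parents of the moving groups stay in place, because their depths have the other parity. At least $N/4$ agents thus see their group size at least double. The sum over agents of the base-two logarithm of group size is at most $N\log_2N$. So there are at most $4\log_2N$ merging stages.

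Suppose that a stage doubles $s$ and exploration is still incomplete. The non-deferring groups have disjoint sets of known nodes and contain $N'>N/2$ agents. Summing (7) over these groups gives $N's\le\Lambda(K+N'D)$. Hence $s$ never exceeds $2\Lambda(2K/N+D)$.

The lengths of the doubling stages are bounded by a geometric series. The total time is therefore $O(\Lambda\log(2N)(K/N+D))$, which proves the second claim. ∎

### Proof of Theorem 2

**Upper bound.** Each allocation is chosen before the current rewards are drawn, so we may replace rewards by their means. The regret is then at most $N$ per step. By Theorem 1, exploration contributes $O((K+ND)\log^6K)$.

We apply Hoeffding's inequality and a union bound over at most $KT$ pairs of a node and an episode. With probability at least $1-1/(NT)$, every estimate in every completed episode $e$ is accurate to within $\epsilon_e$. The same accuracy holds for the seat values, because the marginal weights lie in $[0,1]$. The failure event contributes at most $1$ to the expected regret, so we assume that it does not occur.

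Let $\vartheta$ be the $N$th largest seat value. We claim that after episode $e$:

- accepted seats have value above $\vartheta$;
- rejected seats have value below $\vartheta$;
- undecided seats have value within $4\epsilon_e$ of $\vartheta$.

This holds for $e=0$. If it holds before episode $e$, then $\vartheta$ is the $b$th largest undecided value. Hence $|\hat\vartheta-\vartheta|\le\epsilon_e$, and the accept/reject rule preserves the claim.

At each step of episode $e$, assign every agent a seat at its current or next stopping node. By construction, these can be taken to be all the accepted seats and $b$ distinct undecided ones. Their total value is within $8b\epsilon_{e-1}=16b\epsilon_e$ of the sum of the $N$ largest seat values, which bounds the optimal reward.

By monotonicity and concavity, the team's mean reward is at least the total value of the seats of its stationary agents. Each traveling agent therefore loses at most $1$ more. The runs use disjoint parts of the tour, so the agents make at most $ND+2K$ traveling moves in the episode.

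We also have $bH_e\le N(D+1)+2K+(N+K)n_e$. The regret of episode $e$ is thus at most
$$ND+2K+16b\epsilon_e\min\{H_e,T\}=O\Big(K+ND+\min\big\{(N+K)2^e\ln(2NKT),\;NT2^{-e}\big\}\Big).$$
At most $1+\log_4T$ episodes begin. The minimum is bounded by two geometric sequences, and its sum over $e$ is $O(\sqrt{N(N+K)T\log(NKT)})$. This proves the upper bound.

**Lower bound.** Give one node the constant reward $1$ and all other nodes the reward $0$. If the team never visits that node, its regret is $NT$.

If $T\le D/4$, choose a node at distance at least $D/2$ from the start. It cannot be reached in time.

Otherwise $T\le K/(4N)$. When all rewards are zero, the algorithm visits at most $1+NT\le K/2$ nodes, so it misses some node with probability at least $1/2$. Place the reward at that node. The run is unchanged until the node is visited, so the expected regret is at least $NT/2$. ∎
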